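# TRADING SUBJECTS FOR VISITS IN HIGH-DIMENSIONAL VARYING-COEFFICIENT MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how far repeated visits can replace subjects when selecting among $p$ covariates in a longitudinal varying-coefficient model. There are $n$ subjects with $m$ random visits each. The covariates are Gaussian processes of regularity $h$ with a well-conditioned separable covariance. The error is a Gaussian process of regularity $g$ plus white noise. At most $s$ coefficient functions are nonzero; they have bounded total energy, $L_2$ norms at least $\theta$, and smoothness norms of order $d$ comparable to their $L_2$ norms. For $m$ above a constant, exact selection is possible when $\log p\lesssim\theta^2nm^\gamma$, where $\gamma=\{1-2h/(2r+1)\}_+$. One may always take $r=\min(h,g,d)$, and $r=\min(h,g)$ if $n\ge(1+\delta)s$. Lower bounds match these conditions up to constants, the first when $n\le(1-\delta)s$ and $s$ is large. They hold for large $p\ge s^2$ if $h-1/2\notin\{g,d\}$ and either $g\le h$ or $s\theta^2\asymp1$. With unlimited visits, and away from those two boundaries, the number of subjects needed is one, about $s$, or of order $\theta^{-2}\log p$, depending on the three regularities. A polynomial-time iterative screening procedure attains the first exponent for every $n$, and the second when $n/s$ is large and $m$ exceeds a power of $s$.

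**Key words and phrases:** Infill asymptotics, longitudinal data, minimax lower bound, sure screening property, varying-coefficient models.

## 1. Introduction

Molecular profiling and imaging studies often follow a few individuals closely while recording a very large number of predictors. With independent observations from a linear model of bounded variance, identifying coefficients of size $\theta$ among $p$ predictors takes a sample of order $\theta^{-2}\log p$ (Wainwright (2009)). Sure independence screening (Fan and Lv (2008)) made such problems computationally manageable. It has been extended to additive models (Fan, Feng and Song (2011)) and to varying-coefficient models (Fan, Ma and Dai (2014); Cheng, Honda and Zhang (2016)).

For longitudinal data, Song, Yi and Zou (2014) introduced varying-coefficient independence screening and asked how repeated measurements affect the dimension that can be handled. Their bound on $\log p$ is $o(n)$, for $n$ subjects, and it does not improve with more visits. They also proposed an iterative procedure, IVIS, and left its theory open. Related selection results are in Wei, Huang and Li (2011) and Cheng et al. (2014), and Law and Ritov (2021) give estimation bounds in terms of both subjects and visits. When trajectories are continuous on a fixed interval, nearby visits almost repeat one another, so a visit cannot be counted as a new subject. To our knowledge, its actual worth for selection has not been determined.

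We determine it for Gaussian trajectories. Let $h$, $g$ and $d$ be the regularities of the covariates, the random effects and the coefficients, and put
$$
\gamma(r)=\Big(1-\frac{2h}{2r+1}\Big)_+,\qquad \gamma_1=\gamma(\min\{h,g\}),\qquad \gamma_2=\gamma(\min\{h,g,d\}).\tag{1.1}
$$
Under the conditions of Section 3, including the side conditions of Theorem 2, a study with $m$ visits per subject and $s$ active covariates has effective sample size
$$
nm^{\gamma_1}\ \text{ if } n\ge(1+\delta)s,\qquad\qquad nm^{\gamma_2}\ \text{ if } n\le(1-\delta)s .
$$
Thus the worth of a visit can jump by a power of $m$ when the subjects begin to outnumber the active covariates. In one range of regularities a single subject suffices for any $p$. In a second, $s+1$ subjects suffice, while for large $s$ and $p$ no number of visits rescues a study of $(1-\delta)s$ subjects. In a third, visits gain only a constant factor. Our distributional assumptions differ from those of Song, Yi and Zou (2014), who take bounded covariates with unspecified dependence over time.

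Several ingredients have precedents.

- For one constant slope between two Gaussian fields, Datta and Stein (2025) characterize consistent estimability through relative smoothness, using local averaging and differencing. Our boundary $h=g+1/2$ is of that type.
- Our filter is a form of pre-averaging (Jacod et al. (2009)), and the effective sample size $m^{1/(2h+1)}$ occurs in Gloter and Hoffmann (2007).
- Zhu (2026) screens spot coefficients from one high-frequency path and proves a lower bound for lists. That regression is posed for increments, so it lacks the interaction between covariate levels and coefficient variation that causes our transition.
- The count $s+1$ is familiar from joint sparse recovery with linearly independent signals (Feng and Bresler (1996)). We make no rank assumption on the coefficients.

Section 2 constructs the screening statistics. Section 3 gives the upper bound for $n>s$ and the lower bounds. Section 4 treats a polynomial-time iterative procedure, Section 5 gives consequences and examples, and Section 6 concludes. Proofs of the lemma and theorems are in the Appendix.

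## 2. Filtered Varying-coefficient Screening

For $i\le n$ and $j\le m$ we observe $t_{ij}\in[0,1]$, $X_i(t_{ij})\in\mathbb R^p$ and
$$
Y_i(t_{ij})=X_i(t_{ij})'\alpha(t_{ij})+Z_i(t_{ij})+E_{ij}.\tag{2.1}
$$
The target is $\mathcal M_\star=\{l:\alpha_l\not\equiv0\}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mu F=\int F\,d\mu$.

Fix integers $q_0>\max(2h,g,d)+1$ and $a\ge1$, and let $q=2q_0+a$. Divide $[0,1]$ into $Q$ equal *windows*, where $Q$ is a large constant. Divide it also into $K$ equal *cells* $I_k$, where $K$ is a multiple of $Q$. On $I_k$ use the coordinate $u=Kt-k+1\in[0,1]$.

Cut each cell into $2q+1$ equal parts and keep the $q+1$ odd-numbered ones. With $B$ as in Section 3, put
$$
m_1=\lfloor m/\{2B(2q+1)K\}\rfloor .
$$
Call the pair $(i,k)$ *complete* if subject $i$ has at least $m_1$ visits in every kept part of $I_k$. In that case draw $m_1$ visits at random from each kept part, and match them at random into $m_1$ tuples having one point in each part. The visit times and these random choices form the *schedule*.

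Let $w_{ik}$ be the average over the tuples of the $q$th divided difference in $u$, viewed as a signed measure. Set $w_{ik}=0$ for incomplete pairs. Define
$$
\mu_{ikb}=K^hu^bw_{ik},\qquad y_{ikb}=\mu_{ikb}Y_i,\qquad x_{ikb,l}=\mu_{ikb}X_{il},\qquad 0\le b<a .
$$
This gives vectors $y$ and $x_l$ of length $N=nKa$. Let $\mathbf x_l$ be the $N\times Q$ matrix whose $v$th column equals $x_l$ on window $v$ and zero elsewhere.

The filter removes the slowly varying part of each covariate. What remains of the response includes the level of the covariates multiplied by the fine variation of $\alpha$, and this term can dominate. Since all subjects share $\alpha$, it can be projected out when there are enough subjects.

Let $\sum_{e<q_0}T_{ike}u^e$ interpolate $X_i$ at the first $q_0$ points of the first tuple, with $T_{ike}=0$ for incomplete pairs. For $A\subset\{1,\dots,p\}$, let $\mathcal N_k(A)\subset\mathbb R^{na}$ be spanned by the vectors $(x_{ikb,l})_{i,b}$, $l\in A$, and all vectors
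$$
\Big(\sum_{e<q_0}T_{ike}'\nu_{b+e}\Big)_{i,b},\qquad \nu_0,\dots,\nu_{a+q_0-2}\in\mathbb R^p\text{ supported on }A .
$$
Its dimension is at most $(a+q_0)|A|$. Let $\Pi^c_A$ project onto the orthogonal complement of $\mathcal N_k(A)$ in each cell. The *subset rule* returns a smallest set $A$, of size at most $s$, such that
$$
|\Pi^c_Ay|^2\le C_1NV,\qquad \max_l|\mathbf x_l'\Pi_A^cy|\le c_1\theta N.\tag{2.2}
$$
It returns the empty set if there is none.

For $0<r\le h$, *tuning to $r$* means taking $K\asymp m^{1/(2r+1)}$ if $\gamma(r)>0$, $K=Q$ otherwise, and $V=K^{2(h-r)}$. Then $V\ge1$ and
$$
K/V\asymp m^{\gamma(r)}.\tag{2.3}
$$

## 3. Theoretical Results

Fix $h,g,d>0$ and $B\ge9$. A process has *regularity $h$* if it is centered, stationary and Gaussian, with spectral density $f$ satisfying
$$
B^{-1}\le f(\omega)(1+|\omega|)^{2h+1}\le B .
$$
Matérn processes are examples, and the Ornstein–Uhlenbeck process has $h=1/2$.

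For continuous $F$ on $[0,1]$, let $\|F\|_{(d)}=\|F\|_\infty+\sup_{\ell>0}\ell^{-d}\|\Delta_\ell^{\lfloor d\rfloor+1}F\|_\infty$, where $\Delta_\ell$ is the difference with step $\ell$. This is the Hölder–Zygmund norm, equivalent to the Hölder norm for noninteger $d$. We use four conditions.

A. The $t_{ij}$ are i.i.d. with density at least $1/B$ on $[0,1]$, independent of the covariates and errors.

B. $X_i=\Sigma^{1/2}W_i$, where the $np$ coordinates $W_{il}$ are i.i.d. processes of regularity $h$, and $\Sigma$ has eigenvalues in $[1/B,B]$.

C. The $Z_i$ are i.i.d. processes of regularity $g$, and the $E_{ij}$ are i.i.d. $N(0,1)$. These are independent of each other and of the covariates.

D. $|\mathcal M_\star|\le s$ and $\sum_l\|\alpha_l\|_2^2\le B$. For $l\in\mathcal M_\star$, $\|\alpha_l\|_2\ge\theta$ and $\|\alpha_l\|_{(d)}\le B\|\alpha_l\|_2$. Here $s\ge1$, $s\theta^2\le1$ and $p\ge2$.

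No marginal correlation or irrepresentable condition is imposed. Coefficients may change sign, vanish on intervals and differ greatly in size. Condition D does exclude a coefficient that consists only of a narrow spike or a rapid oscillation.

Fix $\varepsilon\in(0,1)$ and $\delta\in(0,1]$. Constants $c$, $C$ and the tuning constants depend only on $(h,g,d,B,\delta,\varepsilon)$. The procedures use these quantities, $s$ and $\theta$. They do not use $\Sigma$, the spectral densities or the visit density.

The first lemma describes the filtered response.

**Lemma 1.** *Assume A–D and $m_1\ge1$. Let $I\subset[0,1]$ be an interval of length $\ell$ containing $I_k$. Let $\sum_{e<q_0}T_eu^e$ interpolate $X_i$ at $q_0$ points of $I$ that are at least $\ell/(2q+1)$ apart and are determined by the schedule. There are nonrandom vectors $\nu_{ke}$, supported on $\mathcal M_\star$ and free of $i$, with $|\nu_{ke}|\le CK^{h-d}$, such that, given that $(i,k)$ is complete,*
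$$
y_{ikb}=\sum_{e<q_0}T_e'\nu_{k,b+e}+R_{ikb},\qquad
(ER_{ikb}^4)^{1/2}\le C\Big\{1+K^{2(h-g)}+\frac{K^{2h+1}}m+\frac{(K\ell)^{2h}}{K^{2d}}\Big\}.
$$

The sum over $e$ is the term that $\Pi^c_{\mathcal M_\star}$ removes. Once it is removed, $d$ no longer affects the exponent.

**Theorem 1.** *Assume A–D, $n\ge(1+\delta)s$ and $m\ge C$. Use the subset rule with $a=\lceil2q_0/\delta\rceil$, tuned to $\min(h,g)$. If*
$$
\log p\le c\,\theta^2nm^{\gamma_1},
$$
*it returns $\mathcal M_\star$ with probability at least $1-\varepsilon$.*

The lower bounds apply even to screening, and to any visit times chosen in advance.

**Theorem 2.** *Assume B and C with $\Sigma=I$. Let the visit times be arbitrary but independent of the covariates and errors. Let $s\le\sqrt p$, and let $\widehat{\mathcal M}$ be any rule returning at most $\sqrt p$ indices. In each of the following cases, some $\alpha$ satisfying D has $P(\mathcal M_\star\subset\widehat{\mathcal M})\le\varepsilon$.*

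*(a) $h\ne g+1/2$; either $g\le h$ or $s\theta^2\ge1/B$; and $\log p\ge C(1+\theta^2nm^{\gamma_1})$.*

*(b) $d<\min(h,g)$; $h\ne d+1/2$; $s\ge C$; $n\le(1-\delta)s$; and $\log p\ge C(1+\theta^2nm^{\gamma_2})$.*

Part (a) matches Theorem 1. If $d\ge\min(h,g)$, then $\gamma_1=\gamma_2$ and part (a) is the relevant bound for every $n$.

Part (b) has no counterpart for constant coefficients. When $n<s$, the active covariates span $\mathbb R^n$ at each time. Small fluctuations of their coefficients then act as a random effect of regularity $d$ in every direction. The next section shows that this is the whole loss.

## 4. Iterative Screening Procedure

The subset rule searches over sets. To avoid this, we alternate conditional screening with deletion, as IVIS does, but on the filtered data. The deletion step follows the forward–backward method of Zhang (2011), in place of group SCAD. The optional second step borrows from common correlated effects (Pesaran (2006)) and synthetic controls (Abadie, Diamond and Hainmueller (2010)).

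1. **Filtering.** Compute $y$ and the $\mathbf x_l$ with $a=1$. Put $\Pi^0=I$.

2. **Optional pilot adjustment.** Set aside $n_1=2q_0s+4$ pilot subjects. Group the cells into blocks of $J=\lceil n_1/\tau_0\rceil$ consecutive cells, where $\tau_0$ is a small constant and $QJ$ divides $K$. Keep only the other subjects in $y$ and $\mathbf x_l$, so that $N=(n-n_1)K$. For each such subject and each block, let $\Pi^0$ project out the span, in $\mathbb R^J$, of the pilots' filtered responses.

3. **Initialization.** Let $\Pi_A$ project onto the part of the range of $\Pi^0$ orthogonal to the columns of $\mathbf x_l$, $l\in A$. Put $\mathcal R(A)=|\Pi_Ay|^2/N$ and $\lambda=c_2\theta^2$. Start from $A=\emptyset$.

4. **Deletion and conditional screening.** If deleting some $l\in A$ raises $\mathcal R$ by less than $\lambda$, delete it. Otherwise add the covariate that lowers $\mathcal R$ most, provided it lowers it by at least $3\lambda$. Repeat until neither move is available.

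**Theorem 3.** *Assume A–D and $m\ge C$. In each case below, with probability at least $1-\varepsilon$, the procedure stops at $\mathcal M_\star$ within $C\theta^{-2}$ moves, and hence in time polynomial in $(n,m,p)$.*

*(a) Step 2 is omitted, the tuning is to $\min(h,g,d)$, $n\ge1$ is arbitrary, and $\log p\le c\,\theta^2nm^{\gamma_2}$.*

*(b) $\gamma_1>\gamma_2$, Step 2 is used, the tuning is to $\min(h,g)$, $n\ge Cs$, $m\ge Cs^{h(2h+1)/d}$, and $\log p\le c\,\theta^2nm^{\gamma_1}$.*

Part (a) matches Theorem 2(b), and it matches Theorem 2(a) whenever $\gamma_1=\gamma_2$. When $\gamma_2>0$, it allows both $s$ and $\log p$ to exceed the number of subjects.

## 5. Consequences and Examples

### 5.1. The number of subjects needed

Let $n_\star$ be the smallest $n$ for which, with some number of visits, some rule returns $\mathcal M_\star$ with probability at least $3/4$ in every model satisfying A–D.

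**Corollary 1.** *Let $s\le\sqrt p$ and $p\ge C$.*

*(a) If $h<\min(g,d)+1/2$, then $n_\star=1$.*

*(b) If $d+1/2<h<g+1/2$ and $s\ge C$, then $(1-\delta)s<n_\star\le s+1$.*

*(c) If $h>g+1/2$, then $n_\star\asymp\theta^{-2}\log p$.*

*Proof.* In (a), $\gamma_2>0$, so Theorem 3(a) applies for large $m$. In (b), $\gamma_1>0=\gamma_2$. Apply Theorem 1 with margin $1/s$ and large $m$, and Theorem 2(b) with $\theta^2n\le1$. In (c), $\gamma_1=\gamma_2=0$, and Theorems 2(a) and 3(a) apply. ∎

For $\theta^2=1/s$, the three answers are one, about $s$, and order $s\log p$.

### 5.2. Examples

Table 1 evaluates (1.1). Its first row has the exponential covariance that Song, Yi and Zou (2014) used for the noise covariates and the random effect in their first simulation. With that covariance, quadrupling the visits is worth doubling the subjects.

Table 1. The worth of one subject seen $m$ times, up to constants.

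| $h$ | $g$ | $d$ | $n\ge(1+\delta)s$ | $n\le(1-\delta)s$ |
|---|---|---|---|---|
| 1/2 | 1/2 | 2 | $m^{1/2}$ | $m^{1/2}$ |
| 2 | 2 | 7/4 | $m^{1/5}$ | $m^{1/9}$ |
| 3 | 3 | 2 | $m^{1/7}$ | $1$ |
| 3/2 | 1/2 | 2 | $1$ | $1$ |

## 6. Conclusion

For Gaussian trajectories, the rate at which visits replace subjects is set by three regularities and by whether the subjects outnumber the active covariates.

Some cases remain open. The bounds need not match when $n/s\to1$, when $h-1/2\in\{g,d\}$, or when $g>h$ and $s\theta^2\to0$ outside the setting of Theorem 2(b). When $\gamma_1>\gamma_2$, we attain the larger exponent in polynomial time only under the extra conditions of Theorem 3(b). We have not treated adaptation to unknown regularities or non-Gaussian covariates.

## Appendix

### A.1. Filtered processes

Let $W$ have regularity $h$ and spectral density $f$. For a finitely supported signed measure $\mu$, write $|\mu|$ for its total variation and $\hat\mu$ for its Fourier transform. Then $\mathrm{Var}(\mu W)=\int|\hat\mu|^2f$.

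Suppose $\mu$ is supported in an interval of length $\ell\le1$ and annihilates polynomials of degree below $e$, where $0\le e\le q_0$. Taylor's formula gives $|\hat\mu(\omega)|\le|\mu|\min(1,|\ell\omega|^e)$. Since $q_0>h$, integration yields
$$
\mathrm{Var}(\mu W)\le C|\mu|^2\ell^{2eh/q_0}.\tag{A.1}
$$
For any $\mu$ and smooth compactly supported $F$, Fourier inversion and the Cauchy–Schwarz inequality give
$$
(\mu F)^2\le C\,\mathrm{Var}(\mu W)\int|\hat F(\omega)|^2(1+|\omega|)^{2h+1}d\omega.\tag{A.2}
$$
Both bounds hold for $Z_i$ with $g$ in place of $h$. Fix a smooth $\chi$, equal to one on $[0,1]$ and supported in $(-1,2)$.

For a complete pair, $|w_{ik}|\le C$, and the squared atoms of $w_{ik}$ sum to at most $C/m_1\le CK/m$. Also $w_{ik}(u^e)=0$ for $e<q$, and $w_{ik}(u^q)=1$.

**Proof of Lemma 1.** By Condition D and Whitney's polynomial approximation theorem, $\alpha=P_k+\tilde\alpha_k$ on $I_k$. Here $P_k=\sum_{e<q_0}P_{ke}u^e$, $|P_{ke}|\le C$ and $\sup|\tilde\alpha_k|\le CK^{-d}$, and all these vectors are supported on $\mathcal M_\star$. With $T=\sum_eT_eu^e$,
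$$
X_i'\alpha=X_i'P_k+(X_i-T)'\tilde\alpha_k+T'\tilde\alpha_k .
$$
Apply $\mu_{ikb}$ and condition on the schedule, so that every term is centered Gaussian.

Each $u^{b+e}w_{ik}$ annihilates polynomials of degree below $q_0$. By (A.1), the first term has variance at most $C$.

The interpolation error at a point is a functional of bounded total variation that annihilates the same polynomials. So the second term has variance at most $CK^{2h}\ell^{2h}K^{-2d}$. The errors $Z_i$ and $E_{ij}$ contribute at most $CK^{2h}(K^{-2g}+K/m)$.

The third term is $\sum_eT_e'\hat\nu_{b+e}$, where $\hat\nu_e=K^hw_{ik}(u^e\tilde\alpha_k)$. Given completeness, $\hat\nu_e$ is an average of $m_1$ i.i.d. vectors of length at most $CK^{h-d}$, whose law does not depend on $i$. Let $\nu_{ke}$ be its mean. Then
$$
(E|\hat\nu_e-\nu_{ke}|^4)^{1/2}\le CK^{2h+1}/m .
$$
Given the schedule, $T_e$ is Gaussian with covariance at most $CI$. Adding the contributions proves the lemma. ∎

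For a fixed schedule, let $W_1,\dots,W_n$ now denote independent copies of the scalar process in Condition B. For a bounded function $F$, let $\xi^F\in\mathbb R^N$ have entries $\mu_{ikb}(FW_i)$, and put $\xi=\xi^1$.

**Lemma 2.** *With constants free of $Q$:*

*(i) $\|\mathrm{Cov}(\xi^F,\xi)\|\le C\|F\|_\infty$;*

*(ii) for a complete pair, $\mathrm{Cov}\{(\xi_{ikb})_b\}\succeq cI_a$.*

*Proof.* (i) It suffices to treat one subject. Put $\|\mu\|_*^2=\sum_k|\mu_k|^2$, where $\mu_k$ is the restriction of $\mu$ to $I_k$.

For $\Omega\ge K$, the functions $\mu_k*1_{[0,1/\Omega]}$ overlap at most twice and have squared $L_2$ norms at most $|\mu_k|^2/\Omega$. The transform of the indicator has modulus at least $1/(2\Omega)$ on $[-\Omega,\Omega]$. Plancherel's identity therefore gives
$$
\int_{|\omega|\le\Omega}|\hat\mu|^2\le C\Omega\|\mu\|_*^2.\tag{A.3}
$$

Let $\sigma$ be a measure whose restriction to each cell annihilates polynomials of degree below $q_0$. The $q_0$-fold primitive of $\sigma_k$ is supported in $I_k$ and bounded by $K^{1-q_0}|\sigma_k|$. Hence
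$$
\int|\hat\sigma|^2\omega^{-2q_0}d\omega\le CK^{1-2q_0}\|\sigma\|_*^2.\tag{A.4}
$$

On $|\omega|\le K$, use $f(\omega)\le BK^{q_0-2h-1}|\omega|^{-q_0}$ with (A.3) and (A.4). On each dyadic shell beyond $K$, use (A.3) for both measures. Cauchy–Schwarz gives
$$
|\mathrm{Cov}(\mu W,\sigma W)|\le\int|\hat\mu||\hat\sigma|f\le CK^{-2h}\|\mu\|_*\|\sigma\|_* .
$$
Take $\mu=\sum z_{kb}F\mu_{ikb}$ and $\sigma=\sum\tilde z_{kb}\mu_{ikb}$, with unit vectors $z$ and $\tilde z$.

(ii) For a unit vector $z$, put $\sigma=\sum_bz_bu^bw_{ik}$. The matrix $\{w_{ik}(u^{q-e+b})\}_{e,b<a}$ is triangular with unit diagonal and bounded entries. So $|\sigma(u^{q-e})|\ge c$ for some $e<a$. Apply (A.2) to $F=u^{q-e}\chi(u)$, for which the integral is at most $CK^{2h}$. ∎

Let $G_v$ be the covariance matrix of $\xi$ on window $v$, so $\|G_v\|\le C$. Call a schedule *good* if at most a fraction $\delta/8$ of the pairs in each window are incomplete. By Chernoff's bound, a pair is incomplete with probability at most $Ce^{-m_1/4}$. Under our tunings $m_1$ grows as a power of $m$. Markov's inequality then shows that, for $m\ge C$, the schedule is good with probability at least $1-\varepsilon/8$.

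Let $\Pi$ be an orthogonal projection that acts separately on the windows, with blocks $\Pi_v$. We shall need
$$
\mathrm{tr}(\Pi_vG_v)\ge c_0N/Q\quad\text{for all }v.\tag{A.5}
$$
For a good schedule this holds in two cases, with $c_0$ and $\tau_0$ free of $Q$.

- If $\Pi$ acts separately on cells and has rank at least $\delta na/4$ in each, Lemma 2(ii) bounds the trace below by $c(\delta/4-\delta/8)N/Q$.
- If each $\Pi_v$ has corank at most $2\tau_0N/Q$, the trace is at least $\mathrm{tr}\,G_v-C\tau_0N/Q$. This suffices for small $\tau_0$, since $\mathrm{tr}\,G_v\ge cN/Q$.

### A.2. Conditional scores

The filtered response can be strongly dependent across cells, so we need a bound that does not involve its covariance. The proof uses the affine case of the Gaussian change of variables in Ramer (1974).

**Lemma 3.** *Let $\zeta,z\in\mathbb R^N$ be jointly Gaussian, with $E\zeta=0$, $\mathrm{Cov}(\zeta)\preceq\sigma^2I$ and $\Gamma=\mathrm{Cov}(z,\zeta)$. If $t>0$ and $t\|\Gamma\|\le1/2$, then*
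$$
E\exp\{-t\zeta'z-t^2\sigma^2|z|^2/2\}\le\exp\{-t\,\mathrm{tr}\,\Gamma+t^2N\|\Gamma\|^2\}.
$$

*Proof.* Write $\zeta=HG$ and $z=z_0+H_1G$, with $G$ standard normal. The affine map $\Phi(G)=G+tH'z$ has Jacobian $\det(I+t\Gamma)$, and
$$
|\Phi(G)|^2\le|G|^2+2t\zeta'z+t^2\sigma^2|z|^2 .
$$
Changing variables bounds the expectation by $|\det(I+t\Gamma)|^{-1}$. Each eigenvalue $x$ of $t\Gamma$ has $|x|\le1/2$, so $\log|1+x|\ge\mathrm{Re}\,x-|x|^2$. ∎

**Lemma 4.** *Fix a schedule, a set $A$ and $\bar V\ge1$, and put $U=\mathcal M_\star\setminus A$. Let $\Pi$ be an orthogonal projection, determined by the paths of the covariates in $A$, that acts separately on the windows, satisfies (A.5), and has $\Pi\mathbf x_l=0$ for $l\in A$. Let $\mathcal H=\{|\Pi y|^2\le N\bar V\}$. For a large enough constant $Q$, there is a constant $c_1$ such that:*

*(i) if $U\ne\emptyset$, then $P(\mathcal H,\ \max_{l\in U}|\mathbf x_l'\Pi y|\le c_1\theta N)\le\exp(-c|U|\theta^2N/\bar V)$;*

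*(ii) if $U=\emptyset$, then $P(\mathcal H,\ |\mathbf x_l'\Pi y|>\tau\theta N)\le2Q\exp(-c\tau^2\theta^2N/\bar V)$ for all $l$ and $\tau>0$.*

*Proof.* The process $X^\perp=X-\Sigma_{\cdot A}\Sigma_{AA}^{-1}X_A$ is independent of $X_A$. Its covariance across covariates is a Schur complement $\Sigma^\perp\preceq BI$, with $\Sigma_{UU}^\perp\succeq I/B$. Its filtered version satisfies $\Pi\mathbf x_l^\perp=\Pi\mathbf x_l$. Condition on $X_A$ and on the errors.

In case (ii), $\Pi y$ is now fixed. By Lemma 2(i), each coordinate of $\mathbf x_l'\Pi y$ is centered Gaussian with variance at most $C|\Pi y|^2$. The claim follows.

In case (i), put $\rho=\sum_{l\in U}\|\alpha_l\|_2^2$, so that $|U|\theta^2\le\rho\le B$. Let $\beta_v$ be the value of $\alpha_U$ at the left end of window $v$. On that window, Condition D gives
$$
|\alpha_U(t)-\beta_v|\le\epsilon_Q\sqrt\rho,\qquad \epsilon_Q=CQ^{-\min(d,1/2)} .
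$$
In particular, $Q^{-1}\sum_v|\beta_v|^2\ge(1-\epsilon_Q)^2\rho$.

Let $\zeta$ equal $\sum_{l\in U}\beta_{vl}x_l^\perp$ on window $v$. Put $z=\Pi y$ and $\Gamma=\mathrm{Cov}(z,\zeta)$. The columns of $\mathrm{Cov}(y,\zeta)$ in window $v$ are those of $\mathrm{Cov}(\xi^{F_v},\xi)$, where $F_v(t)=\alpha_U(t)'\Sigma_{UU}^\perp\beta_v$. By Lemma 2(i), its $v$th diagonal block is within $C\epsilon_Q\rho$ of $(\beta_v'\Sigma_{UU}^\perp\beta_v)G_v$ in operator norm, with $C$ free of $Q$. Only diagonal blocks enter the trace, so
$$
\mathrm{tr}\,\Gamma\ge\{c_0(1-\epsilon_Q)^2/B-C\epsilon_Q\}\rho N\ge2c_3\rho N
$$
for large $Q$. Fix such a $Q$. Lemma 2(i) also gives $\|\Gamma\|+\|\mathrm{Cov}(\zeta)\|\le C\rho$.

On the event in (i), for small $c_1$,
$$
\zeta'z\le\sum_{l\in U}\sqrt Q\,B\|\alpha_l\|_2\,c_1\theta N\le c_3\rho N .
$$
By Lemma 3 and Markov's inequality, that event has probability at most $\exp\{-c_3t\rho N+Ct^2\rho N(\bar V+\rho)\}$. Take $t=c/\bar V$. ∎

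### A.3. Proof of Theorem 1

By (2.3), taking $c$ small makes $\theta^2N/V$ exceed any given multiple of $\log p$. For $|A|\le s$,
$$
\dim\mathcal N_k(A)\le s(a+q_0)\le(1-\delta/4)na .
$$
So for a good schedule, Lemma 4 applies to every $\Pi_A^c$, with $\bar V=C_1V$.

Lemma 1 with $I=I_k$ gives $E|\Pi^c_{\mathcal M_\star}y|^2\le CNV$. For large $C_1$, the set $\mathcal M_\star$ therefore satisfies the first inequality in (2.2) with probability at least $1-\varepsilon/4$. Lemma 4(ii) and a union bound over $l$ give the second, at a further cost of $\varepsilon/4$.

Any other $A$ with $|A|\le|\mathcal M_\star|$ omits some number $j\ge1$ of active covariates and contains at most $j$ inactive ones. There are at most $s^j(p+1)^j\le p^{3j}$ such sets. By Lemma 4(i), the probability that one of them satisfies (2.2) is at most
$$
\sum_{j\ge1}p^{3j}\exp(-cj\theta^2N/\bar V)\le\varepsilon/4 .\qquad∎
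$$

### A.4. Proof of Theorem 2

Condition on the visit times. We use a known set $S_0$ of $s_0$ active covariates, and a uniformly random set $S_1$ of $s_1=s-s_0$ others. Put $\alpha_l\equiv\theta$ on $S_1$. Give the rule all covariate paths.

A fixed list of at most $\sqrt p$ indices contains $S_1$ with probability at most $\{\sqrt p/(p-s)\}^{s_1}\le p^{-s_1/4}$. Fano's inequality for lists gives
$$
P(S_1\subset\widehat{\mathcal M})\le\frac{4(\mathcal I+\log2)}{s_1\log p},\qquad\mathcal I=I(S_1;Y\mid X).\tag{A.6}
$$
This also holds conditionally on the paths in $S_0$.

Let $W(t)\in\mathbb R^n$ have entries $s_1^{-1/2}\sum_{l\in S_1}X_{il}(t)$. These are i.i.d. processes of regularity $h$, independent of $X_{S_0}$. Given $X_{S_0}$, the response depends on $(S_1,X)$ only through $W$. Hence $\mathcal I\le I(W;Y\mid X_{S_0})$.

**Part (a).** Take $S_0=\emptyset$. Then
$$
\mathcal I\le\tfrac12\sum_i\log\det(I+s\theta^2\mathbf C_i^{-1}\mathbf R_i),
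$$
where $\mathbf C_i$ and $\mathbf R_i$ are the covariance matrices of the error and of $W_i$ at the visits of subject $i$.

Expand $\chi(t)e^{-\mathrm i\omega t}$ in a Fourier series on $(-\pi,\pi)$. Its coefficients decay faster than any power of $1+|\omega-k|$. So for $\mu$ supported in $[0,1]$,
$$
|\hat\mu(\omega)|^2\le C\sum_{k\in\mathbb Z}(1+|\omega-k|)^{-2h-3}|\hat\mu(k)|^2 .
$$
Integrating against $f$ shows that $\mathbf R_i\preceq\sum_K\mathbf R_i^{(K)}$. Here $K$ runs over $1,2,4,\dots$, and $\mathbf R_i^{(K)}$ is the matrix of the kernel
$$
CK^{-2h-1}\sum_{K\le1+k<2K}\cos\{k(t-\tilde t)\} .
$$

This matrix has rank at most $2K$. Use $\mathbf C_i\succeq I$, or apply (A.2) for $Z_i$ to $\chi(t)\cos kt$ and $\chi(t)\sin kt$. The two bounds give
$$
\mathrm{tr}(\mathbf C_i^{-1}\mathbf R_i^{(K)})\le C\min\{mK^{-2h},\,K^{1+2g-2h}\}.
$$
If $g\le h$, bound the log determinant by the trace and sum over $K$. As $h\ne g+1/2$, this gives $\mathcal I\le Cs\theta^2nm^{\gamma_1}$.

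If $g>h$, use subadditivity of $\log\det(I+\cdot)$ on positive semidefinite matrices, the rank bound and $s\theta^2\le1$:
$$
\mathcal I\le n\sum_KK\log(1+CmK^{-2h-1})\le Cnm^{1/(2h+1)}.
$$
Since $s\theta^2\ge1/B$ in this case, again $\mathcal I\le Cs\theta^2nm^{\gamma_1}$. Now apply (A.6).

**Part (b).** Take $s_1=\lfloor\delta s/2\rfloor$. Reveal the $Z_i$ and subtract them from the responses. Let $\mathbf X(t)$ be the $n\times s_0$ matrix of covariates in $S_0$.

*Step 1: conditioning of $\mathbf X$.* An $n\times s_0$ standard Gaussian matrix has all singular values within $\sqrt n+x$ of $\sqrt{s_0}$, with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek (2001), Theorem II.13). Here $\sqrt{s_0}-\sqrt n\ge c\sqrt s$.

The same bound and (A.1) give $(E\|\Delta_\ell\mathbf X(t)\|^k)^{1/k}\le C_k\sqrt s\,\ell^{h/q_0}$ for every $k$. By Kolmogorov's continuity theorem, $\mathbf X/\sqrt s$ has Hölder constant at most $C$, for the exponent $h/(2q_0)$, with probability at least $1-\varepsilon/4$. Apply the singular value bound on a fine grid of bounded size. For $s\ge C$, the event
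$$
\mathcal E=\{cI\preceq\mathbf X(t)\mathbf X(t)'/s\preceq CI\text{ for all }t\}
$$
has probability at least $1-\varepsilon/2$. On $\mathcal E$ define $\eta=\mathbf X'(\mathbf X\mathbf X')^{-1}W$, so that $W=\mathbf X\eta$.

*Step 2: regularity of $\eta$.* Call a random matrix function $H$ *tame* if, for all $k\ge1$, $0\le e\le q_0$, and all admissible $t$ and $\ell$,
$$
(E1_{\mathcal E}\|\Delta_\ell^eH(t)\|^k)^{1/k}\le C_k\ell^{eh/q_0}.
$$
By (A.1), $\mathbf X/\sqrt s$ and $W/\sqrt n$ are tame. Products of tame functions are tame, by Hölder's inequality and
$$
\Delta^e_\ell(H_1H_2)(t)=\sum_{j\le e}\binom ej\Delta^j_\ell H_1(t)\,\Delta_\ell^{e-j}H_2(t+j\ell).
$$
Take $H_2=\mathbf X\mathbf X'/s$ and $H_1=H_2^{-1}$, which is bounded on $\mathcal E$. The left side vanishes for $e\ge1$. Solving for the term $j=e$ shows by induction that $H_2^{-1}$ is tame. Therefore $\sqrt{s/n}\,\eta$ is tame.

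Use a sufficiently smooth wavelet basis $\{\psi_{Kv}\}$ of $[0,1]$, normalized in the supremum norm. Index its levels by $K=1,2,4,\dots$, with the scaling functions at $K=1$. Level $K$ has at most $CK$ functions, with bounded overlap. Write $c_{Kv}(F)$ for the coefficients of a continuous $F$. For $0<x<q_0$, the three norms
$$
\|F\|_{(x)},\qquad\|F\|_\infty+\sup_\ell\ell^{-x}\|\Delta_\ell^{q_0}F\|_\infty,\qquad\sup_{K,v}K^x|c_{Kv}(F)|
$$
are equivalent (Cohen, Daubechies and Vial (1993); Giné and Nickl (2016), Section 4.3).

Let $K_\star\asymp m^{1/(2d+1)}$ be dyadic, and let $\eta_\star$ be the expansion of $\eta$ through level $K_\star$. Apply the equivalence with $x=h$ to $t\mapsto E\{1_{\mathcal E}\Lambda'\eta(t)\}$, for all random vectors $\Lambda$ with $E|\Lambda|^2\le1$. By duality,
$$
E1_{\mathcal E}|c_{Kv}(\eta)|^2\le C\frac nsK^{-2h},\qquad E1_{\mathcal E}|\eta(t)-\eta_\star(t)|^2\le C\frac nsK_\star^{-2h}.\tag{A.7}
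$$
Put $D=\mathbf X(\eta-\eta_\star)$. Its coordinates are exchangeable, and $\mathcal E$ is invariant under permutations of subjects. So $E1_{\mathcal E}D_i(t)^2\le CK_\star^{-2h}$ for every $i$ and $t$.

*Step 3: the prior.* For $l\in S_0$ let
$$
\alpha_l=s^{-1/2}\Big(2+c_4\sum_{K\le K_\star}K^{-d}\sum_v\zeta_{Kv,l}\psi_{Kv}\Big).
$$
The $\zeta_{Kv,l}$ are i.i.d., independent of everything else, with density $\cos^2(\pi z/2)$ on $[-1,1]$. For small $c_4$, the perturbation of the constant 2 has $\|\cdot\|_{(d)}$ norm at most one. Every draw then satisfies Condition D.

On $\mathcal E$, substitute $W=\mathbf X\eta_\star+D$. Given $\mathbf X$, the responses are a function of the arrays
$$
\zeta_{Kv}+c_4^{-1}\theta\sqrt{s_1s}\,K^dc_{Kv}(\eta)\qquad\text{and}\qquad E_{ij}+\theta\sqrt{s_1}\,D_i(t_{ij}).
$$
Given $\mathbf X$, the second summands are linear in $W$, hence centered Gaussian. They are independent of the first summands.

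Adding an independent $N(0,\sigma^2)$ variable to one with Fisher information $\mathcal J$ raises its entropy by at most $\sigma^2\mathcal J/2$. This follows from de Bruijn's identity and the monotonicity of Fisher information (Stam (1959)). Here $\mathcal J$ is $\pi^2$ or 1.

Let $\mathcal I(\mathbf X)$ be the information conditional on $\mathbf X$. Subadditivity of entropy and (A.7) give
$$
E1_{\mathcal E}\mathcal I(\mathbf X)\le Cs_1\theta^2n\Big(\sum_{K\le K_\star}K^{1+2d-2h}+mK_\star^{-2h}\Big)\le Cs_1\theta^2nm^{\gamma_2},
$$
because $h\ne d+1/2$. Apply (A.6) on $\mathcal E$ and add $P(\mathcal E^c)$. ∎

### A.5. Proof of Theorem 3

*Step 1: $E|\Pi^0y|^2\le CNV$.* In case (a), this follows from Lemma 1 with $I=I_k$, since $K^{2(h-d)}\le V$.

In case (b) we have $d<h$ and $J\asymp s$. The condition on $m$ lets us take $K$ divisible by $QJ$, and gives $J^{2h}K^{-2d}\le C$.

Fix a block, and apply Lemma 1 with $I$ equal to the block and with equally spaced nodes. The filtered responses of subject $i$ in the block have the form $\Lambda G_i+R_i\in\mathbb R^J$. Here $\Lambda$ is nonrandom, the $G_i$ are standard normal in $\mathbb R^{q_0s}$, and the pairs $(G_i,R_i)$ are independent over $i$. Moreover
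$$
(E|R_i|^4)^{1/2}\le CJV,
$$
since incomplete pairs add at most $CK^{4h}e^{-m_1/4}\le C$ to the fourth moment of a coordinate.

Let $\mathbf G$ and $\mathbf R$ have the pilots' $G_i$ and $R_i$ as columns, and let $\mathbf G^+$ be the pseudoinverse. For any other subject,
$$
\Lambda G_i=(\Lambda\mathbf G+\mathbf R)\mathbf G^+G_i-\mathbf R\mathbf G^+G_i .
$$
The first term lies in the span that $\Pi^0$ removes.

For a $k\times(k+j)$ standard Gaussian matrix with $j\ge4$, and for $t\ge1$,
$$
P\{\|\mathbf G^+\|\ge te\sqrt{k+j}/(j+1)\}\le t^{-j-1}
$$
(Halko, Martinsson and Tropp (2011), Proposition 10.4). Hence $E\|\mathbf G^+\|^4\le Cn_1^{-2}$. With $\|\cdot\|_F$ the Frobenius norm, Cauchy–Schwarz gives
$$
E|\mathbf R\mathbf G^+G_i|^2\le E\{\|\mathbf R\|_F^2\|\mathbf G^+\|^2\}\le CJV .
$$
Sum over subjects and blocks.

*Step 2: properties of the filtered regression.* Condition on the schedule and on the pilots, if any. With probability at least $1-\varepsilon/4$, the schedule is good and the conditional mean of $|\Pi^0y|^2$ is at most $CNV$. As before, $\theta^2N/V$ may be taken to exceed any given multiple of $\log p$.

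Write $M=\mathcal M_\star$, and let $\mathbf x_A$ collect the columns of $\mathbf x_l$, $l\in A$. We claim that there are constants $\kappa\le1$ and $C_3$ with the following property. For any constants $C_2\ge1$ and $\tau>0$, if $c$ is small enough, then with conditional probability at least $1-\varepsilon/2$:

1. $\mathbf x_A'\Pi^0\mathbf x_A/N$ has eigenvalues in $[\kappa,1/\kappa]$ whenever $|A|\le C_2\theta^{-2}$;
2. $|\mathbf x_l'\Pi_My|\le\tau\theta N$ for all $l$;
3. $|\mathbf x_l'\Pi_{M\setminus\{l\}}y|\ge c_1\theta N$ for all $l\in M$;
4. $\mathcal R(\emptyset)-\mathcal R(M)\le C_3$.

For property 1, note that different windows are orthogonal. In window $v$, the projected design multiplied by $\Sigma_{AA}^{-1/2}$ has i.i.d. $N(0,\Pi_v^0G_v\Pi_v^0)$ columns. This covariance has bounded norm and trace of order $N$. By Bernstein's inequality, the squared length of a fixed unit combination of the columns is within a factor $1\pm1/4$ of that trace, except with probability $2e^{-cN}$. Take a union bound over a $1/4$-net of size $9^{|A|}$, over $A$ and over $v$.

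For properties 2 and 3, use Markov's inequality for $|\Pi^0y|^2$, and then Lemma 4 with $\bar V=CV$. Condition (A.5) holds because each block has corank at most $\tau_0N/Q+s$, and $s\le\theta^{-2}\le\tau_0N/Q$.

For property 4, Lemma 2(i) and $\sup_t|\Sigma\alpha(t)|\le C$ give $|E\mathbf x_M'\Pi^0y|\le CN$. For centered jointly Gaussian vectors,
$$
\mathrm{Var}(\zeta'z)=\mathrm{tr}\{\mathrm{Cov}(\zeta)\mathrm{Cov}(z)\}+\mathrm{tr}\{\mathrm{Cov}(z,\zeta)^2\}.
$$
So each coordinate of $\mathbf x_M'\Pi^0y$ has variance at most $CNV$. Since $sV\le N$, we get $E|\mathbf x_M'\Pi^0y|^2\le CN^2$. Property 1 and Markov's inequality finish the claim.

*Step 3: the path.* Assume properties 1–4, with
$$
c_2=\kappa^5c_1^2/12,\qquad\tau^2=\kappa^3c_2/4,\qquad C_2=C_3/c_2+2 .
$$
Let $\hat\beta^A$ be the least squares coefficients of $\Pi^0y$ on $\Pi^0\mathbf x_A$, extended by zero. For $|A\cup M|\le C_2\theta^{-2}$, put $F=A\setminus M$ and $U=M\setminus A$. Properties 1 and 2 give
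$$
|\hat\beta^{A\cup M}-\hat\beta^M|^2\le\kappa^{-2}\tau^2\theta^2|F|,\qquad\mathcal R(A)\ge\mathcal R(A\cup M)\ge\mathcal R(M)-\lambda|F|.\tag{A.8}
$$

The quantity $\mathcal R(A)+2\lambda|A|$ starts at no more than $\mathcal R(M)+C_3$ and falls by at least $\lambda$ at every move. During the first $\lfloor C_3/\lambda\rfloor+1$ moves the size bound on $A\cup M$ holds, so (A.8) keeps this quantity at or above $\mathcal R(M)$. The procedure therefore stops within $C_3/\lambda$ moves.

Let $A$ be the final set. No addition is available, so $|\mathbf x_l'\Pi_Ay|^2/N^2\le3\lambda/\kappa$ for $l\in U$. By property 1,
$$
|\hat\beta^{A\cup M}-\hat\beta^A|^2\le3\kappa^{-3}\lambda|U| .
$$
No deletion is available, so $|\hat\beta^A_l|^2\ge\kappa\lambda$ for $l\in F$. Properties 1 and 3 give $|\hat\beta_l^M|\ge\kappa c_1\theta$ for $l\in M$. Combining these with (A.8),
$$
\kappa^2c_1^2\theta^2|U|+\kappa\lambda|F|\le|\hat\beta^A-\hat\beta^M|^2\le6\kappa^{-3}\lambda|U|+2\kappa^{-2}\tau^2\theta^2|F|.
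$$
The right side is half the left side. Hence $U=F=\emptyset$. ∎
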